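\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf Output regulation at transmission zeros:\\ a Koopman non-resonance condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies local output regulation of nonlinear plants with zeros on the imaginary axis. The plants are analytic, square and control-affine, with a well-defined relative degree, a stabilizable and detectable linearization, and no zero at the origin. We call a zero persistent if it remains a Koopman eigenvalue of the nonlinear zero dynamics. First, we consider plants whose imaginary zeros form one simple pair, and neutrally stable linear exosystems with Diophantine frequencies. We prove that error feedback regulation is possible, for every analytic coupling that preserves the relative degree, if and only if no persistent zero lies in the Koopman spectrum of the exosystem. For periodic exosystems, this condition is sufficient with any number of imaginary zeros. These results allow discontinuous controllers. We then treat one sinusoid at the frequency of the simple pair, in the case where the linear regulator equations have no solution. If the pair is not persistent, we construct an analytic time-invariant regulator and find the optimal order of the steady-state amplitude. An example with a finite Koopman representation illustrates the results.
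\end{abstract}

\section{Introduction}
Output regulation asks for a controller that tracks references and rejects disturbances produced by an exosystem. For a stabilizable and detectable linear plant, the obstruction is known exactly: the problem is solvable for every coupling to the exosystem if and only if no eigenvalue of the exosystem is a zero of the plant \cite{francis}. The local nonlinear theory inherits this \emph{non-resonance condition}. A smooth regulator that stabilizes exponentially can exist only if the linearized problem is solvable \cite{ib90,bdik}, and the standard existence theorem for the nonlinear regulator equations excludes all zeros on the imaginary axis \cite{ib90}. Such zeros arise from undamped internal oscillations. In this paper, we ask which of them really obstruct regulation.

The Koopman operator describes a nonlinear flow through its linear action on observables \cite{koopman,mezic}. Kieboom, Bartzioka and Jafarian \cite{kbj} used a finite Koopman representation to reject matched disturbances, and named reference tracking as a direction for further research. With matched disturbances, the plant is at rest in steady state. Tracking excites the zero dynamics, and the existence of a steady state becomes the main issue. We show that the Koopman operator of the zero dynamics supplies a criterion for it.

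We study analytic, square, control-affine plants with a well-defined relative degree, a stabilizable and detectable linearization, and no zero at the origin. Our condition is that no zero which persists as a Koopman eigenvalue of the zero dynamics belongs to the Koopman spectrum of the exosystem. For one simple pair of imaginary zeros and Diophantine frequencies, it is necessary and sufficient for solvability under all analytic couplings that preserve the relative degree. For periodic exosystems, it is sufficient with any imaginary zeros (Theorem~\ref{th:main}). A single simple pair persists only if the zero dynamics has an isochronous center, so one nonzero Taylor coefficient removes the linear obstruction. The controller behind Theorem~\ref{th:main} is discontinuous and serves to prove existence. For one sinusoid at such a non-persistent pair, we also obtain an analytic time-invariant regulator when the linearized problem is unsolvable (Theorem~\ref{th:sin}).

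To our knowledge, no such criterion was available at resonance. Huang showed that hyperbolic zero dynamics is not necessary \cite{huang95}, and the regulator equations have formal solutions when no zero is a combination of exosystem eigenvalues \cite{huang04}. Sinusoidal exosystems with hyperbolic zero dynamics are treated in \cite{ak}, and approximate inversion in the non-hyperbolic case in \cite{devasia}. The non-equilibrium designs \cite{bi03,mpi} allow resonance if the zero dynamics has an asymptotically stable attractor. We assume no stability of the zero dynamics. That nonlinear detuning limits resonant growth goes back to Duffing; see \cite{or} for the role of isochronicity. Our proofs use the continuation theorem of \cite{cmz}, identification arguments from \cite{sussmann,sontag}, and the translated tori of R\"ussmann and Herman \cite{russmann,yoccoz}, which were applied to non-conservative planar maps in \cite{chenciner}. Translated tori let us treat \emph{all} small exosystem amplitudes, without Hamiltonian or reversible structure.

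Section~\ref{sec:pre} gives the preliminaries and formulates the problem. Section~\ref{sec:main} contains the results, Section~\ref{sec:ex} an example, and Section~\ref{sec:con} the conclusion.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
We recall the linear theory and the Koopman notions that we need, and then state the problem. Throughout, $\T=\R/2\pi\mathbb{Z}$, the letter $c$ denotes positive constants, and $a\asymp b$ means $b/c\le a\le cb$. A solution is \emph{complete} if it is defined on all of $\R$.

\subsection{Linear Output Regulation}
Consider the plant
\begin{equation}\label{eq:lin}
\dot x=Ax+Bu+Pw,\qquad e=Cx+Qw,
\end{equation}
with $x\in\R^n$ and $u,e\in\R^m$, and the exosystem
\begin{equation}\label{eq:exo}
\dot w=Sw,\qquad w\in\R^r,\qquad S^T=-S\neq0 .
\end{equation}
If $(A,B)$ is stabilizable and $(C,A)$ is detectable, there is a controller
\begin{equation}\label{eq:stab}
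\dot\xi=F\xi+Ge,\qquad u=H\xi+\Gamma e
\end{equation}
whose closed-loop matrix $A_c$ is Hurwitz. Regulation is then possible if and only if the linear regulator equations
\begin{equation}\label{eq:lre}
\Pi S=A\Pi+BR+P,\qquad 0=C\Pi+Q
\end{equation}
have a solution $(\Pi,R)$. They have one for all $P,Q$ if and only if no eigenvalue of $S$ is a \emph{zero}, that is, a root of $\det\left[\begin{smallmatrix}sI-A&-B\\C&0\end{smallmatrix}\right]$ \cite{francis}.

\subsection{Koopman Operator Theory}
Let $\mathcal T^t$ be a flow on a compact invariant set $\mathcal I$. The Koopman operators act on continuous observables $\psi:\mathcal I\to\Cx$ by $\mathcal K^t\psi=\psi\circ\mathcal T^t$. The number $i\nu$ is a \emph{Koopman eigenvalue on $\mathcal I$} if $\mathcal K^t\psi=e^{i\nu t}\psi$ for all $t$ and some $\psi\not\equiv0$.

Let $\Lambda\subset\R$ be the additive group generated by the frequencies of $S$, and let $\omega=(\omega_1,\dots,\omega_d)$ be a basis of this group. Then $e^{St}=\mathcal R(\omega t)$ for a smooth map $\mathcal R$ from $\T^d$ to the orthogonal matrices, and every orbit of $\dot\phi=\omega$ is dense in $\T^d$. The Koopman generator $\omega\cdot\partial_\phi$ has spectrum $i\overline\Lambda$ on $L^2(\T^d)$, where $\overline\Lambda$ is the closure of $\Lambda$. We call $i\overline\Lambda$ the \emph{Koopman spectrum of the exosystem}. If $d=1$, the exosystem is periodic and $\overline\Lambda=\omega\mathbb Z$. If $d\ge2$, then $\overline\Lambda=\R$.

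The vector $\omega$, and the exosystem, are \emph{Diophantine} if $|l\cdot\omega|\ge c|l|^{-\tau}$ for some $c,\tau>0$ and all nonzero $l\in\mathbb Z^d$. This covers all periodic exosystems and almost all frequency vectors.

\subsection{Problem Formulation}
We consider
\begin{equation}\label{eq:sys}
\dot x=f(x,w)+g(x,w)u,\qquad e=h(x,w),
\end{equation}
where $f,g,h$ are analytic near the origin, $f(0,0)=0$ and $h(0,0)=0$. Its linearization is \eqref{eq:lin}. The \emph{plant} is $(f_0,g_0,h_0)=(f,g,h)(\cdot,0)$, and any extension $(f,g,h)$ of it is a \emph{coupling}.

\begin{assumption}\label{as1}
The pair $(A,B)$ is stabilizable, $(C,A)$ is detectable, the plant has a vector relative degree at the origin, and $s=0$ is not a zero.
\end{assumption}

A coupling is \emph{admissible} if the composite system \eqref{eq:exo}, \eqref{eq:sys} has the same vector relative degree at the origin. Matched disturbances and additive references are admissible. For relative degree one, all couplings are admissible. Constant components of $w$ may represent uncertain parameters.

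For an admissible coupling, the trajectories near the origin with $e\equiv0$ are exactly those of the form $x=X(\eta,w)$, $u=U(\eta,w)$, where
\begin{equation}\label{eq:zd}
\dot\eta=q(\eta,w);
\end{equation}
see \cite{isidori}. Here $\eta=\eta(x)$ completes the plant outputs and their derivatives below the relative degree to a coordinate system. The maps $X,U,q$ are analytic and vanish at the origin. The \emph{zero dynamics} $\dot\eta=q(\eta,0)$ depends only on the plant, and the eigenvalues of $Z=\partial_\eta q(0,0)$ are the zeros.

\begin{problem}[Local output regulation]\label{pb}
For every $\varepsilon>0$, find $\delta>0$ and a causal controller measuring only $e$ such that, whenever $|(x(0),w(0))|\le\delta$,
\begin{enumerate}
\item $|x(t)|\le\varepsilon$ and $|u(t)|\le\varepsilon$ for all $t\ge0$,
\item $e(t)\to0$, and also $x(t)\to0$ if $w(0)=0$.
\end{enumerate}
\end{problem}

\begin{definition}
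An imaginary zero $i\nu\ne0$ is \emph{persistent} if every neighborhood of $\eta=0$ contains a compact invariant set of the zero dynamics on which $i\nu$ is a Koopman eigenvalue.
\end{definition}

For a linear plant, all such zeros are persistent. The \emph{Koopman non-resonance condition} is
\begin{equation}\label{eq:K}
\text{no persistent zero belongs to } i\overline\Lambda. \tag{K}
\end{equation}

\section{Nonlinear output regulation at imaginary zeros}\label{sec:main}
We first reduce Problem~\ref{pb} to the existence of small solutions of \eqref{eq:zd}. The necessity argument follows \cite{bi03}, and the sufficiency argument is based on \cite{sussmann,sontag}.

\begin{lemma}\label{lem:red}
Let Assumption~\ref{as1} hold and let the coupling be admissible. Problem~\ref{pb} is solvable if and only if the following holds.

(B) For every $\rho>0$ there is $\delta>0$ such that, for each $|w(0)|\le\delta$, equation \eqref{eq:zd} has a complete solution with $\|\eta\|_\infty\le\rho$.
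\end{lemma}
\begin{proof}
\emph{Necessity.} Take a trajectory with $(x,w)$ small, $u$ bounded and $e\to0$. Choose $t_j\to\infty$ with $w(t_j)\to w(0)$. Along a subsequence, $x(t_j+\cdot)$ converges uniformly and $u(t_j+\cdot)$ converges weakly-$*$ on every bounded interval. Since \eqref{eq:sys} is affine in $u$, the limit is a complete trajectory with the same $w$ and with $e\equiv0$. It gives a complete solution of \eqref{eq:zd} satisfying
\begin{equation}\label{eq:lim}
\|\eta\|_\infty\le c\limsup_{t\to\infty}|x(t)|.
\end{equation}

\emph{Sufficiency.} Call two states of the composite system equivalent if all iterated Lie derivatives of $h$, along the drift and the input vector fields, agree at them. By analyticity, equivalent states give the same error under any bounded input, as long as both solutions stay in the domain. Inequivalent states give different errors at the end of some piecewise constant input of arbitrarily small amplitude and duration \cite{sussmann,isidori}.

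Fix a small $\rho$, take $\delta\le\rho$ as in (B), and let $\mathcal B$ be the closed $\delta$-ball of initial states. An experiment consists of a piecewise constant input with $|u|\le\delta$ and duration less than $\delta$, together with finitely many sampling times. Let $\mathcal V\subset\mathcal B\times\mathcal B$ be the set of pairs that give equal samples of $e$. Start with the empty experiment. If some pair in $\mathcal V$ has inequivalent final states, prolong the experiment so that a new sample separates this pair. Then $\mathcal V$ strictly decreases. Each $\mathcal V$ is a zero set of analytic functions, and the ring of analytic germs along $\mathcal B\times\mathcal B$ is Noetherian \cite{frisch}. The procedure therefore stops, and equal samples then imply equivalent final states.

The controller runs this experiment and selects a state in $\mathcal B$ that is consistent with the samples, with zero exosystem component if possible. Let $(\hat x,\hat w)$ be the corresponding trajectory. The controller then selects a solution $\hat\eta$ given by (B) for $\hat w$, with $\hat\eta=0$ if $\hat w=0$. Starting from $\xi=0$, it applies
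\[
\dot\xi=F\xi+Ge,\qquad u=U(\hat\eta,\hat w)+H\xi+\Gamma e .
\]
Since $A_c$ is Hurwitz, the states and inputs remain $O(\rho)$ when this loop is closed around either the true or the selected state. By equivalence, both loops have the same error. In the second loop, $p=(\hat x-X(\hat\eta,\hat w),\xi)$ satisfies $\dot p=A_cp+O(\rho)|p|$ and $|e|\le c|p|$. Hence $e\to0$. If $w=0$, the feedforward term vanishes and $x\to0$.
\end{proof}

This controller uses exact samples and one possibly discontinuous initialization of a copy of \eqref{eq:exo}, \eqref{eq:zd}. We do not claim that it tolerates noise.

\subsection{The Koopman non-resonance condition}
The next lemma allows any number of imaginary zeros. It is an application of \cite{cmz}; see \cite{ward} for related results based on the Conley index.

\begin{lemma}\label{lem:deg}
Let $Z$ be nonsingular. Then (B) holds in each of the following cases:
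\begin{enumerate}
\item $\eta=0$ is the only complete solution of the zero dynamics in some neighborhood of the origin;
\item the exosystem has period $T$, and $\eta=0$ is the only $T$-periodic solution of the zero dynamics in some neighborhood of the origin.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $\rho$, the Brouwer degree of $q(\cdot,0)$ on $|\eta|<\rho$ is $\pm1$. For $\lambda\in[0,1]$, consider
\begin{equation}\label{eq:bvp}
\dot\eta=q(\eta,\lambda w(t)),\quad \eta(-L)=\eta(L),\quad |\eta(t)|\le\rho .
\end{equation}
The equation is autonomous at $\lambda=0$. In this situation, the continuation theorem of \cite{cmz} states that \eqref{eq:bvp} has a solution for $\lambda=1$ if the degree is nonzero and no solution, for any $\lambda$, touches $|\eta|=\rho$.

In case 2, take $L=T/2$. In case 1, allow every $L>0$. Suppose that touching solutions exist for a sequence $w(0)\to0$. Extend them periodically, and shift time so that they touch at $t=0$. They satisfy $\dot\eta=q(\eta,0)+O(|w(0)|)$ almost everywhere. A subsequence thus converges to a complete solution of the zero dynamics with $\|\eta\|_\infty=|\eta(0)|=\rho$, which is $T$-periodic in case 2. This contradicts the hypothesis.

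Hence \eqref{eq:bvp} is solvable for $\lambda=1$ and $|w(0)|\le\delta$, with $\delta$ independent of $L$. In case 2, extend the solution periodically. In case 1, let $L\to\infty$ and use the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{assumption}\label{as2}
The only zeros on the imaginary axis are $\pm i\nu$, with $\nu>0$, and they are simple.
\end{assumption}

Under Assumption~\ref{as2}, write $\eta=(\eta_c,\eta_h)$ with $\eta_c\in\Cx$, so that $Z\eta=(i\nu\eta_c,Z_h\eta_h)$ and $Z_h$ is hyperbolic. Every bounded $C^1$ function $y$ on $\R$ then satisfies
\begin{equation}\label{eq:hyp}
\|y\|_\infty\le c\|\dot y-Z_hy\|_\infty .
\end{equation}
We use the center manifold theorem in the following form \cite{vdb}. For each finite order of smoothness, there is a locally invariant manifold of that order, tangent to the center subspace, which contains all sufficiently small complete solutions.

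\begin{lemma}\label{lem:alt}
Under Assumption~\ref{as2}, either case 1 of Lemma~\ref{lem:deg} holds, or all small complete solutions of the zero dynamics lie on an analytically embedded disc $\eta=\pi^0(\zeta)$, with $\zeta\in\Cx$ and $\pi^0(0)=0$, on which
\begin{equation}\label{eq:center}
\dot\zeta=i\,\Omega(|\zeta|^2)\,\zeta .
\end{equation}
Here $\Omega$ is real and analytic, with $\Omega(0)=\nu$. The zero $i\nu$ is persistent if and only if the second alternative holds with $\Omega\equiv\nu$, that is, the center is isochronous.
\end{lemma}
\begin{proof}
This is the classical center--focus alternative. If case 1 fails, the Poincar\'e--Bendixson theorem gives arbitrarily small periodic orbits on a planar center manifold. The origin is then stable and not attractive on that manifold. For an analytic system, this implies that the center manifold is analytic and filled with periodic orbits \cite{aulbach}. An analytic planar center with eigenvalues $\pm i\nu$ has the analytic normal form \eqref{eq:center} \cite{bibikov}.

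An eigenfunction for $i\nu$ vanishes at the equilibrium. It can be nonzero on a circle of \eqref{eq:center} only if $\nu\in\Omega(|\zeta|^2)\mathbb Z$, which for small $\zeta$ means $\Omega(|\zeta|^2)=\nu$. Persistence therefore forces $\Omega\equiv\nu$, by analyticity. Conversely, if $\Omega\equiv\nu$, then $\zeta$ is an eigenfunction.
\end{proof}

It remains to treat a center forced at incommensurate frequencies. The coupling may add or remove energy, so invariant tori need not survive. We use instead a torus that the flow crosses in at most one direction. The following variant of the translated torus theorem \cite{russmann,yoccoz} is proved in the Appendix.

\begin{lemma}\label{lem:torus}
Let $(\Omega_0,\omega)\in\R^{1+d}$ be Diophantine. There are $\ell\in\mathbb N$ and $\varepsilon_0>0$ with the following property. Let $\Phi$ be $C^\infty$ on $\T\times[\Omega_0-1,\Omega_0+1]\times\T^d$, with $\|\Phi\|_{C^\ell}<\varepsilon_0$, and consider
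\begin{equation}\label{eq:twist}
\dot\theta=J,\qquad \dot J=\Phi(\theta,J,\phi),\qquad \dot\phi=\omega .
\end{equation}
Then there are $\lambda\in\R$ and a smooth function $J_*(\theta,\phi)$, with $|J_*-\Omega_0|\le2\|\Phi\|_\infty^{1/2}$, such that $\frac{d}{dt}(J-J_*)=\lambda$ at every point of the graph $J=J_*$.
\end{lemma}

\begin{lemma}\label{lem:kam}
Let the second alternative of Lemma~\ref{lem:alt} hold with $\Omega\not\equiv\nu$. If the exosystem is Diophantine and $d\ge2$, then (B) holds.
\end{lemma}
\begin{proof}
Since $\omega$ is Diophantine, so is $(\Omega_0,\omega)$ for almost every $\Omega_0$. Fix such an $\Omega_0$ and take $\ell$ from Lemma~\ref{lem:torus}. Choose a $C^{\ell+2}$ center manifold of \eqref{eq:exo}, \eqref{eq:zd}. It is a graph over $(\eta_c,w)$, and its slice $w=0$ agrees with the disc near the origin. With $\eta_c=\pi^0_c(\zeta)$, the dynamics on it is
\begin{equation}\label{eq:reduced}
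\dot\zeta=i\Omega(|\zeta|^2)\zeta+\Delta(\zeta,w),\qquad \Delta(\zeta,0)=0,
\end{equation}
where $\Delta$ is $C^{\ell+2}$. Since $\Lambda$ is dense and $\Omega$ is analytic and not constant, there are arbitrarily small $\rho>0$ such that
\[
\Omega'(\rho^2)\ne0,\qquad \Omega(\rho^2)=\Omega_0+l\cdot\omega\ \text{ for some }l\in\mathbb Z^d .
\]
Fix one of them. The constants below may depend on $\rho$ and $l$, but $\ell$ does not.

First replace $\Delta$ by a $C^\infty$ function $\tilde\Delta(\zeta,\phi)$, where $\dot\phi=\omega$, with small $C^{\ell+1}$ norm on $\{|\zeta|\le2\rho\}\times\T^d$. Near $|\zeta|=\rho$, put
\[
\theta=\arg\zeta-l\cdot\phi,\quad
J=\Omega(|\zeta|^2)-l\cdot\omega+\operatorname{Im}(\tilde\Delta/\zeta).
\]
The function $J$ is strictly monotone along rays. Thus $(\theta,J,\phi)$ are coordinates covering a strip $|J-\Omega_0|\le2\sigma<1$, with $\sigma>0$ independent of $\tilde\Delta$. In these coordinates the system has the form \eqref{eq:twist}, with $\|\Phi\|_{C^\ell}\le c\|\tilde\Delta\|_{C^{\ell+1}}$. Extend $\Phi$ using a fixed cutoff that equals one for $|J-\Omega_0|\le\sigma$. For small $\tilde\Delta$, Lemma~\ref{lem:torus} gives a graph inside this smaller strip.

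The graph bounds a compact region $\mathcal N\subset\{|\zeta|\le2\rho\}\times\T^d$ that contains $\{0\}\times\T^d$. If $\lambda=0$, the boundary of $\mathcal N$ is invariant. If $\lambda\ne0$, the flow crosses it everywhere in the same direction. In each case, $\mathcal N$ is forward or backward invariant. It therefore contains a nonempty compact invariant set, namely a limit set. The projection of this set on $\T^d$ is closed and invariant, hence equal to $\T^d$. So there is a complete solution with $\phi(0)=0$ and $|\zeta|\le2\rho$.

Finally, $\Delta(\zeta,\mathcal R(\phi)w(0))$ has $C^{\ell+1}$ norm $O(|w(0)|)$. By mollification, it is a uniform limit of $C^\infty$ functions with such a bound. For every sufficiently small $w(0)$, the Arzel\`a--Ascoli theorem then gives a complete solution of \eqref{eq:reduced} with $|\zeta|\le2\rho$. It yields a solution of \eqref{eq:zd} of size $O(\rho+|w(0)|)$, where this last constant depends only on the center manifold.
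\end{proof}

\begin{theorem}\label{th:main}
Consider an analytic plant satisfying Assumption~\ref{as1}, and the exosystem \eqref{eq:exo}.
\begin{enumerate}
\item Let Assumption~\ref{as2} hold and let the exosystem be Diophantine. Then Problem~\ref{pb} is solvable for every admissible coupling if and only if \eqref{eq:K} holds.
\item Let the exosystem be periodic. Then \eqref{eq:K} implies that Problem~\ref{pb} is solvable for every admissible coupling, whatever the number and multiplicities of the imaginary zeros.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:red}, it suffices to consider (B).

\emph{Part 2.} Let $T=2\pi/|\omega|$. Suppose that the zero dynamics has arbitrarily small nonzero $T$-periodic solutions $\eta(t)=\sum_j\eta_je^{ij\omega t}$. The vector $(ij\omega I-Z)\eta_j$ is the $j$-th Fourier coefficient of $q(\eta,0)-Z\eta=O(|\eta|^2)$. If $\eta_j=0$ whenever $ij\omega$ is a zero, Parseval's identity gives $\|\eta\|_{L^2}\le c\|\eta\|_\infty\|\eta\|_{L^2}$. This is impossible for small $\eta\ne0$. As there are finitely many zeros, one zero $ij\omega$ has $\eta_j\neq0$ on arbitrarily small orbits. On each of them, $\psi(\eta(t))=e^{ij\omega t}$ is well defined and continuous. This zero is persistent, which contradicts \eqref{eq:K}. Hence case 2 of Lemma~\ref{lem:deg} applies.

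\emph{Part 1, sufficiency.} For $d=1$, use part 2. For $d\ge2$, condition \eqref{eq:K} says that $i\nu$ is not persistent. By Lemma~\ref{lem:alt}, either case 1 of Lemma~\ref{lem:deg} or Lemma~\ref{lem:kam} applies.

\emph{Part 1, necessity.} Let $i\nu$ be persistent and $\nu\in\overline\Lambda$. In the coordinates $\eta=\pi^0(\zeta)+(0,y)$, the zero dynamics is
\[
\dot\zeta=i\nu\zeta+O(|\eta||y|),\qquad \dot y=Z_hy+O(|\eta||y|).
\]
Let $w_1,w_2,\dots$ be complex coordinates on the rotation planes of $S$. Put $\alpha=0$ if $\nu\in\Lambda$, and $\alpha=1$ otherwise. Define a coupling by adding
\[
i\alpha|w_1|^2\zeta+\beta(w),\qquad \beta(w)=\exp\Big(2\sum\nolimits_j\re w_j\Big)-1,
\]
to the equation of the plant coordinate $\zeta$, and changing no other equation. This coupling is admissible.

By \eqref{eq:hyp}, every complete solution of \eqref{eq:zd} in a fixed small ball has $y\equiv0$. Take $w_j(0)=s>0$ for all $j$, and set any constant components of $w$ to zero. Then
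\[
\dot\zeta=i\lambda\zeta+\beta(w(t)),\qquad\lambda=\nu+\alpha s^2 .
\]
There are arbitrarily small $s$ with $\lambda\in\Lambda$, because $\Lambda$ is dense when $\alpha=1$. Expanding the exponential shows that $\beta(w(t))$ has a positive Fourier coefficient at every nonzero element of $\Lambda$. The derivative of $e^{-i\lambda t}\zeta$ thus has nonzero mean, and $\zeta$ is unbounded. Hence (B) fails.
\end{proof}

Since $w$ may contain constants, Theorem~\ref{th:main} includes exact regulation under small parametric uncertainty that preserves the relative degree. A zero at $s=0$ is excluded because it brings a different obstruction, as $\dot\eta=\eta^2+|w|^2$ shows.

\subsection{An analytic regulator at exact resonance}
We now place the exosystem exactly on the zero.

\begin{assumption}\label{as3}
The exosystem is $\dot w=i\nu w$ with $w\in\Cx$, the coupling is admissible, and \eqref{eq:lre} has no solution.
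\end{assumption}

Under Assumptions~\ref{as1}--\ref{as3}, equation \eqref{eq:zd} reads
\begin{equation}\label{eq:split}
\begin{aligned}
\dot\eta_c&=i\nu\eta_c+bw+b'\bar w+n_c(\eta,w),\\
\dot\eta_h&=Z_h\eta_h+P_hw+n_h(\eta,w),
\end{aligned}
\end{equation}
where $P_h$ is real-linear and $n_c,n_h$ are of order at least two. We have $b\ne0$. Otherwise, the linear part of \eqref{eq:split} would have a solution depending real-linearly on $w$, which would solve \eqref{eq:lre}.

The usual regulator equations have no $C^1$ solution here, since its derivative at the origin would solve \eqref{eq:lre}. As in the computation of resonance curves, we prescribe the response and treat the forcing as an unknown. Let $\mathcal D=i\nu(\zeta\partial_\zeta-\bar\zeta\partial_{\bar\zeta})$ be the Koopman generator of $\dot\zeta=i\nu\zeta$.

\begin{lemma}\label{lem:W}
Under Assumptions~\ref{as1}--\ref{as3}, there are a real-analytic map $\pi(\zeta)=(\zeta,0)+O(|\zeta|^2)$ and a complex-valued analytic function $\kappa$, with $\kappa(0)=0$, such that near the origin
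\begin{equation}\label{eq:mre}
\mathcal D\pi=q(\pi,W),\qquad W(\zeta)=\zeta\,\kappa(|\zeta|^2).
\end{equation}
The zero $i\nu$ is persistent if and only if $\kappa\equiv0$.
\end{lemma}
\begin{proof}
Use the Banach algebra of series $\sum a_{jl}\zeta^j\bar\zeta^l$ without constant term, with norm $\sum|a_{jl}|\rho^{j+l}$. The operator $\mathcal D$ multiplies $\zeta^j\bar\zeta^l$ by $i\nu(j-l)$. Call this monomial resonant if $j-l=1$. We seek $\pi=(\zeta+\pi_c',\pi_h)$, where $\pi_c'$ has no resonant monomials, and $W$ with only resonant ones. Then \eqref{eq:mre} becomes
\begin{align*}
(\mathcal D-i\nu)\pi_c'-bW-b'\overline W&=n_c(\pi,W),\\
(\mathcal D-Z_h)\pi_h-P_hW&=n_h(\pi,W).
\end{align*}
For given right-hand sides, the resonant part of the first equation determines $W$, since $b\ne0$. The remaining equations determine $\pi_c'$ and $\pi_h$. This solution operator preserves degrees. It is bounded uniformly in $\rho$, since the divisors in the first equation have modulus at least $\nu$ and $Z_h$ is hyperbolic. On the ball $\|(\pi_c',\pi_h,W)\|\le\rho$, the right-hand sides have norm $O(\rho^2)$ and Lipschitz constant $O(\rho)$. The contraction principle gives a solution for small $\rho$. Its coefficients start at degree two and are uniquely determined, degree by degree.

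If $\kappa\equiv0$, then $\zeta$ is an eigenfunction on the invariant disc $\eta=\pi(\zeta)$, so $i\nu$ is persistent. Conversely, persistence gives $\mathcal D\pi^0=q(\pi^0,0)$ by Lemma~\ref{lem:alt}. The resonant part of $\pi^0_c$ is a local analytic diffeomorphism that commutes with rotations. Composing $\pi^0$ with its inverse gives a solution of the above form with $W=0$. By uniqueness, $\kappa\equiv0$.
\end{proof}

If $i\nu$ is not persistent, write $\kappa(s)=\kappa_ks^k+\cdots$ with $\kappa_k\ne0$ and $k\ge1$. Then $|W(\zeta)|$ increases strictly with small $|\zeta|$, so $W$ is a homeomorphism between small discs. Put $\mathbf x=X(\pi,W)$ and $\mathbf u=U(\pi,W)$. We propose the regulator
\begin{equation}\label{eq:reg}
\begin{aligned}
\dot{\hat\zeta}&=i\nu\hat\zeta+\gamma e,\qquad \dot\xi=F\xi+Ge,\\
u&=\mathbf u(\hat\zeta)+H\xi+\Gamma e,
\end{aligned}
\end{equation}
with $\gamma\in\Cx^{1\times m}$. Its dynamics is linear and its output map is analytic.

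\begin{theorem}\label{th:sin}
Let Assumptions~\ref{as1}--\ref{as3} hold. There is $\rho_0>0$ such that the following statements are true.
\begin{enumerate}
\item If $i\nu$ is persistent and $0<|w(0)|\le\rho_0$, no bounded input achieves both $\|x\|_\infty\le\rho_0$ and $e\to0$.
\item If $i\nu$ is not persistent and $|w(0)|\le\rho_0$, every bounded input that achieves both gives
\begin{equation}\label{eq:amp}
\limsup_{t\to\infty}|x(t)|\ge c\,|w(0)|^{1/(2k+1)} .
\end{equation}
\item If $i\nu$ is not persistent and $A_c$ is Hurwitz, there is $\gamma$ such that \eqref{eq:reg} solves Problem~\ref{pb} for all $\varepsilon$. The closed loop is locally asymptotically stable for $w=0$. For all small initial states of the plant, regulator and exosystem, $e\to0$ and $x-\mathbf x(W^{-1}(w))\to0$, so \eqref{eq:amp} is attained up to a constant factor. For $w\ne0$, the convergence is exponential, with rate at least $c|w(0)|^{2k/(2k+1)}$.
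\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Parts 1 and 2.} The proof of Lemma~\ref{lem:red} gives a complete solution of \eqref{eq:zd} satisfying \eqref{eq:lim}. Use the coordinates $\eta=\pi(\zeta)+(0,y)$ and put $\tilde w=w-W(\zeta)$. By \eqref{eq:mre}, the vector field equals $(i\nu\zeta,0)$ when $y=0$ and $\tilde w=0$. Therefore
\begin{align*}
\dot\zeta&=i\nu\zeta+b\tilde w+b'\overline{\tilde w}+O(\rho_0)(|y|+|\tilde w|),\\
\dot y&=Z_hy+O(|\tilde w|)+O(\rho_0)|y| .
\end{align*}
By \eqref{eq:hyp}, $\|y\|_\infty\le c\|\tilde w\|_\infty$. Multiply the first equation by $e^{-i\nu t}$ and average over long intervals. The terms $\dot\zeta-i\nu\zeta$ and $b'\bar w$ contribute zero in the limit, so
\[
|b||w(0)|\le c\|W(\zeta)\|_\infty+c\rho_0|w(0)| .
\]
For small $\rho_0$, this gives $|w(0)|\le c\|W(\zeta)\|_\infty$. If $\kappa\equiv0$, it forces $w(0)=0$. Otherwise, together with \eqref{eq:lim}, it gives \eqref{eq:amp}.

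\emph{Part 3.} Now let $\zeta=W^{-1}(w)$, so that $\dot\zeta=i\nu\zeta$. Define
\[
\tilde\zeta=\hat\zeta-\zeta,\quad \tilde w=w-W(\hat\zeta),\quad p=(x-\mathbf x(\hat\zeta),\xi).
\]
We work where all variables are bounded by a small $\rho$, and write $\mathcal O$ for any term bounded by $c\rho(|p|+|\tilde w|)$. By \eqref{eq:mre}, both $\dot p$ and $e$ vanish when $p=0$ and $\tilde w=0$, for every $\hat\zeta$. Moreover, $W$ commutes with rotations and its derivative is $O(\rho^2)$. Hence
\begin{gather*}
\dot p=A_\gamma p+B_\gamma\tilde w+\mathcal O,\qquad \dot{\tilde w}=i\nu\tilde w+\mathcal O,\\
e=C_cp+Q\tilde w+\mathcal O .
\end{gather*}
Here $C_c=[C\ \ 0]$, and the real-linear maps $A_\gamma,B_\gamma$ depend continuously on $\gamma$. At $\gamma=0$, they are those of the loop \eqref{eq:lin}, \eqref{eq:stab}.

For small $\gamma$, the matrix $A_\gamma$ is Hurwitz. Solve $\Pi_\gamma S=A_\gamma\Pi_\gamma+B_\gamma$ and put $\tilde p=p-\Pi_\gamma\tilde w$. Then
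\[
\dot{\tilde p}=A_\gamma\tilde p+\mathcal O,\qquad
e=C_c\tilde p+D_\gamma\tilde w+\overline{D_\gamma\tilde w}+\mathcal O,
\]
with $D_\gamma\in\Cx^m$ continuous in $\gamma$. We have $D_0\neq0$, since otherwise $\Pi_0$ would give a solution of \eqref{eq:lre}. Fix $\gamma$ as a positive multiple of $\bar\kappa_kD_0^*$, so small that $\beta=\gamma D_\gamma$ is nonzero and $|\arg(\beta\kappa_k)|\le1/(4k+2)$. The radius $\rho$ is chosen after $\gamma$.

The real derivative of $\zeta\mapsto|\zeta|^{2k}\zeta$ is symmetric, with eigenvalues $|\zeta|^{2k}$ and $(2k+1)|\zeta|^{2k}$. Integration from $\zeta$ to $\hat\zeta$ gives
\[
\tilde w=-\kappa_k\big(M\tilde\zeta+O(\rho^2)\mu|\tilde\zeta|\big),\qquad
\mu=\int_0^1|\zeta+s\tilde\zeta|^{2k}ds,
\]
where $M$ is symmetric and $\mu I\preceq M\preceq(2k+1)\mu I$. By equivalence of norms, $\mu\asymp(|\zeta|+|\tilde\zeta|)^{2k}$. With the bound on $\arg(\beta\kappa_k)$, we obtain
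\begin{equation}\label{eq:sector}
\begin{gathered}
|\tilde w|\asymp(|\zeta|+|\tilde\zeta|)^{2k}|\tilde\zeta|,\\
\re\big(\overline{\tilde\zeta}\,\beta\tilde w\big)\le-2c_1|\tilde\zeta||\tilde w|,\qquad c_1>0 .
\end{gathered}
\end{equation}

To remove the other linear terms from $\dot{\tilde\zeta}=i\nu\tilde\zeta+\gamma e$, set
\[
\sigma=\tilde\zeta+\gamma C_c(i\nu I-A_\gamma)^{-1}\tilde p+\frac{\gamma\overline{D_\gamma\tilde w}}{2i\nu}.
\]
Differentiation gives $\dot\sigma=i\nu\sigma+\beta\tilde w+\mathcal O$. Also, $|\sigma-\tilde\zeta|\le c|\tilde p|+c\rho^2|\tilde\zeta|$. We claim that the upper Dini derivative satisfies
\begin{equation}\label{eq:dini}
D^+|\sigma|\le-c_1|\tilde w|+\mathcal O .
\end{equation}
Fix a small $c_2>0$. If $|\tilde p|<c_2|\tilde\zeta|$, the directions of $\sigma$ and $\tilde\zeta$ are close, and \eqref{eq:sector} gives \eqref{eq:dini}. Otherwise $|\tilde w|\le c\rho^2|\tilde p|$, so $\tilde w$ is itself of type $\mathcal O$ and \eqref{eq:dini} holds again.

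Let $Y\succ0$ solve $A_\gamma^TY+YA_\gamma=-I$, and define
\[
V=|\sigma|+(\tilde p^TY\tilde p)^{1/2}\asymp|\tilde\zeta|+|\tilde p| .
\]
For small $\rho$, \eqref{eq:dini} and \eqref{eq:sector} give
\[
D^+V\le-c(|\tilde w|+|\tilde p|)\le-c(|\zeta|+V)^{2k}V .
\]
All variables are bounded by $c(|\zeta|+V)$, and $|\zeta|$ is constant. Solutions with small initial states therefore stay in the region considered and remain small, and $V\to0$. Since $|e|\le cV$ and $|\zeta|\asymp|w|^{1/(2k+1)}$, all claims follow.
\end{proof}

There is no conflict with the necessary conditions of \cite{ib90,bdik}, which assume that the closed loop is \emph{exponentially} stable for $w=0$.

\subsection{Tracking with matched input disturbances}
We return to the scalar system of \cite{kbj} and add a reference:
\begin{equation}\label{eq:matched}
\dot x=f_0(x)+g_0(x)(u+v),\quad e=h_0(x)-\re w .
\end{equation}
Here $\dot w=i\nu w$, $v=Ew'$ and $\dot w'=S'w'$, with $S'$ skew-symmetric and $(E,S')$ observable.

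\begin{corollary}\label{cor}
Let the plant in \eqref{eq:matched} be analytic and satisfy Assumptions~\ref{as1} and~\ref{as2}, and let $i\nu$ not be an eigenvalue of $S'$. Then Problem~\ref{pb} is solvable if and only if $i\nu$ is not persistent. In that case, it is solved by a regulator of the form \eqref{eq:reg}.
\end{corollary}
\begin{proof}
By stabilizability, a left null vector of $\left[\begin{smallmatrix}i\nu I-A&-B\\C&0\end{smallmatrix}\right]$ has a nonzero last entry. Hence \eqref{eq:lre} is unsolvable for the reference, and Assumption~\ref{as3} holds when $v=0$. Necessity follows from Theorem~\ref{th:sin}.

No eigenvalue of $S'$ is a zero, so the linearized plant extended by $w'$ is detectable. The standard observer-based controller \eqref{eq:stab} then has $A_c$ Hurwitz and admits $\Sigma$ with $\Sigma S'=F\Sigma$ and $H\Sigma=-E$. As in \cite{kbj}, the variable $\xi-\Sigma w'$ removes $v$ from the closed loop, and Theorem~\ref{th:sin} applies.
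\end{proof}

\subsection*{Controller synthesis}
Suppose that \eqref{eq:matched} has a finite Koopman representation as in \cite{kbj}, with $z=\Psi(x)$ analytic and $\Psi(0)=0$:
\[
\dot z=\mathsf Az+(\mathsf B+\mathsf Nz)(u+v),\qquad h_0=\mathsf Cz .
\]
Let $(\mathsf A,\mathsf B)$ be stabilizable and $(\mathsf C,\mathsf A)$ detectable. Denote by $z_{jl},u_{jl},r_{jl}$ the coefficients of $\zeta^j\bar\zeta^l$ in $\Psi(\mathbf x)$, $\mathbf u$ and $\re W$. They satisfy
\[
\begin{bmatrix}i\nu(j-l)I-\mathsf A&-\mathsf B\\ \mathsf C&0\end{bmatrix}\!
\begin{bmatrix}z_{jl}\\u_{jl}\end{bmatrix}\!=\!
\begin{bmatrix}\mathsf N\sum z_{j'l'}u_{j-j',l-l'}\\ r_{jl}\end{bmatrix}\!,
\]
where the sum contains only coefficients of lower degree. The matrix is singular only for $j-l=\pm1$, and there the compatibility condition determines $\kappa_l=2r_{l+1,l}$. If $[\,\mathsf p^T\ \ 1\,]$ is its left null vector for $j-l=1$, then
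\[
\kappa_1=-2\mathsf p^T\mathsf N(z_{10}u_{11}+z_{11}u_{10}+z_{20}u_{01}+z_{01}u_{20}).
\]
The sufficient condition $\kappa_1\ne0$ can thus be checked by linear algebra on the Koopman matrices.

\section{Illustrative example}\label{sec:ex}
For real parameters $\alpha,\beta$, consider
\begin{gather*}
\dot x_1=x_2,\quad \dot x_2=x_3,\quad \dot x_3=-x_1-3x_2-3x_3+u+v,\\
y=x_1+x_3+3\alpha x_1x_2+\beta x_1^3 .
\end{gather*}
The monomials of degrees one to three give a finite Koopman representation with $\mathsf A$ Hurwitz. For all $\alpha,\beta$, the linearization has transfer function $(s^2+1)/(s+1)^3$, so it cannot track $a\cos t$ with $a\neq0$. Assumptions~\ref{as1} and~\ref{as2} hold with $\nu=1$. For a reference $y_r$, equation \eqref{eq:zd} is
\begin{equation}\label{eq:ex}
\ddot x_1+x_1+3\alpha x_1\dot x_1+\beta x_1^3=y_r .
\end{equation}
The zero dynamics is invariant under $(x_1,t)\mapsto(-x_1,-t)$. It is therefore a center, which is neither hyperbolic nor asymptotically stable.

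Substitute $x_1=\zeta+\bar\zeta+\cdots$ and $y_r=\re W$ in \eqref{eq:ex}. The quadratic terms of $x_1$ are $i\alpha(\zeta^2-\bar\zeta^2)$, and the coefficient of $\zeta^2\bar\zeta$ gives
\[
\kappa_1=6(\beta-\alpha^2).
\]
If $\beta=\alpha^2$, put $p=x_2+\alpha x_1^2$. Along the zero dynamics, $\dot x_1=p-\alpha x_1^2$ and $\dot p=-x_1(1+\alpha p)$. Hence
\[
\psi=\frac{x_1-ip}{1+\alpha p}\quad\text{satisfies}\quad\dot\psi=i\psi,
\]
and the zero is persistent.

Thus Problem~\ref{pb} is solvable for references of frequency one exactly when $\beta\ne\alpha^2$. In that case, \eqref{eq:reg} tracks $a\cos t$ for small $a>0$, and the steady-state amplitude of $x_1$ is asymptotic to $\big(4a/(3|\beta-\alpha^2|)\big)^{1/3}$. By Theorem~\ref{th:main}, Problem~\ref{pb} is then also solvable for every Diophantine exosystem and every analytic coupling.

\section{Conclusion}\label{sec:con}
We studied local output regulation of analytic plants under Assumption~\ref{as1}. For one simple pair of imaginary zeros and Diophantine exosystems, the Koopman non-resonance condition characterizes solvability under all admissible couplings. For periodic exosystems, it is sufficient with any imaginary zeros. Under Assumptions~\ref{as1}--\ref{as3}, a non-persistent zero can be overcome by an analytic regulator whose steady-state amplitude has optimal order. We have not determined whether the Diophantine condition is needed, nor the exact condition for several pairs of zeros. The existence of continuous time-invariant regulators in the generality of Theorem~\ref{th:main} also remains open.

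\section*{APPENDIX}
We prove Lemma~\ref{lem:torus} with Hamilton's implicit function theorem with quadratic error \cite[Thm.~III.3.3.1]{hamilton}, which reads as follows. Let $\mathcal E(\Phi,\chi)$ be a smooth tame map, defined near the origin, between tame Fr\'echet spaces, with $\mathcal E(0,0)=0$. Suppose that
\[
D_\chi\mathcal E\;\mathcal V\Xi=\Xi+\mathcal Q(\mathcal E,\Xi)
\]
for all $\Xi$, where the linear maps $\mathcal V$ and the bilinear maps $\mathcal Q$ form smooth tame families in $(\Phi,\chi)$. Then $\mathcal E(\Phi,\chi)=0$ has a solution $\chi$ near zero for every $\Phi$ near zero. The factorization below is modeled on \cite{lm,cc}.

On $\T^{1+d}$, with coordinates $(\vartheta,\phi)$, let $\partial=\Omega_0\partial_\vartheta+\omega\cdot\partial_\phi$ and let $\langle\cdot\rangle$ denote the mean. For $\chi=(a,\lambda)\in C^\infty(\T^{1+d})\times\R$ with $|a|,|\partial_\vartheta a|,|\partial a|<1/2$, define the smooth tame map
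\[
\mathcal E=\partial^2a+\lambda-\Phi(\vartheta+a,\Omega_0+\partial a,\phi).
\]
Its derivative in the direction $(\hat a,\hat\lambda)$ is $\mathcal L\hat a+\hat\lambda$, where $\mathcal L=\partial^2-\Phi_J\partial-\Phi_\theta$.

For $\mu\in\R$, let $\mathcal G_\mu$ remove the mean and invert $\partial-\mu$ on the other Fourier modes. Since $|is-\mu|\ge|s|$ for real $s$, the Diophantine condition bounds its multipliers, and each of their $\mu$-derivatives, polynomially and uniformly in $\mu$. Hence $\mathcal G_\mu$ is a smooth tame family. Put
\[
v=1+\partial_\vartheta a,\quad \mu=\langle\Phi_J\rangle,\quad M=v^2\exp(-\mathcal G_0\Phi_J).
\]
Differentiating $\mathcal E$ in $\vartheta$ gives $\mathcal Lv=\partial_\vartheta\mathcal E$. The product rule then gives, for every smooth $z$,
\begin{equation}\label{eq:fact}
\mathcal L(vz)=z\,\partial_\vartheta\mathcal E+\frac vM(\partial-\mu)(M\partial z).
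\end{equation}
Given $\Xi$, set $Y=Y_0+\mathcal G_\mu\big[\tfrac Mv(\Xi-\hat\lambda)\big]$ and determine the constants $\hat\lambda,Y_0$ from
\[
\big\langle\tfrac Mv\big\rangle\hat\lambda-\mu Y_0=\big\langle\tfrac Mv\Xi\big\rangle,\qquad \langle Y/M\rangle=0 .
\]
The matrix of this $2\times2$ linear system is the identity at $\Phi=0$, $a=0$, so it is invertible nearby. The first equation ensures that $(\partial-\mu)Y=\frac Mv(\Xi-\hat\lambda)$. The second ensures that $z=\mathcal G_0(Y/M)$ satisfies $M\partial z=Y$. With $\hat a=vz$, identity \eqref{eq:fact} yields
\[
\mathcal L\hat a+\hat\lambda=\Xi+z\,\partial_\vartheta\mathcal E .
\]
Since $z$ is linear in $\Xi$ and every operation used is smooth tame, Hamilton's theorem applies. Thus $\mathcal E=0$ is solvable for $\Phi$ in a $C^\infty$ neighborhood of zero. Such a neighborhood contains a set of the form $\|\Phi\|_{C^\ell}<\varepsilon_0$.

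As $|\partial_\vartheta a|<1/2$, the torus $(\vartheta+a,\Omega_0+\partial a,\phi)$ is a graph $J=J_*(\theta,\phi)$. The equation $\mathcal E=0$ says that it is invariant for \eqref{eq:twist} with $\Phi$ replaced by $\Phi-\lambda$. For the original system, therefore, $\frac d{dt}(J-J_*)=\lambda$ on the graph. Taking means in $\mathcal E=0$ gives $|\lambda|\le\|\Phi\|_\infty$, so $\|\partial^2a\|_\infty\le2\|\Phi\|_\infty$. Landau's inequality along the orbits of $\partial$ finally gives
\[
\|\partial a\|_\infty\le2\big(\|a\|_\infty\|\partial^2a\|_\infty\big)^{1/2}\le2\|\Phi\|_\infty^{1/2},
\]
which completes the proof.

\end{document}
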